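# Degrees of Freedom Determine the Worst-Case FDR of the Benjamini–Hochberg Procedure with Common-Factor Chi-Square Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sided Gaussian test is a chi-square test with one degree of freedom. For such tests, Lei [2026a] showed that a common factor can inflate the false discovery rate of the level-$q$ Benjamini–Hochberg procedure by a factor of order $\sqrt{\log(1/q)}$, and by no more. We ask what happens with $k$ degrees of freedom. For any fixed number of factors, we prove that the worst-case inflation factor is $c_2\{\log(1/q)\}^{1/4}+O(1)$ when $k=2$ and $c_k\log\log(1/q)+O(1)$ when $k\ge3$, with explicit positive constants. Thus no number of degrees of freedom restores a universal multiplicative bound, but three make the inflation doubly logarithmic. For $k=1$, the same proof reduces the best known remainder from $O(\{\log(1/q)\}^{1/4})$ to $O(1)$. The upper bound rests on two facts: the rejection cutoff is nearly a quasi-concave function of the factors, and an expanding Gaussian shell enters no convex set faster than it enters the best half-space.

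## 1 Introduction

Consider $m$ statistics with values in $\mathbb R^k$,

$$T_i=\mu_i+Zb_i+\sigma_i\varepsilon_i,\qquad b_i\in\mathbb R^d,\quad |b_i|\le1,\quad \sigma_i=\sqrt{1-|b_i|^2}.\tag{1}$$

All entries of the $k\times d$ factor matrix $Z$ and of the vectors $\varepsilon_i$ are independent standard normal variables, so $T_i\sim N(\mu_i,I_k)$. The chi-square p-value for $H_i:\mu_i=0$ is $P_i=p(|T_i|)$, where

$$p(u)=\mathbb P(|W|\ge u),\qquad W\sim N(0,I_k).$$

We write $\phi_k$ for the density of $W$, and $\phi=\phi_1$. Model (1) arises when the same $k$-dimensional linear hypothesis is tested for $m$ responses that share a design and have Gaussian errors with known variances and $d$ common factors. Examples are comparisons of $k+1$ groups and, for $k=2$, tests for a sinusoid of known period.

The level-$q$ procedure of Benjamini and Hochberg [1995], denoted $\mathrm{BH}_q$, rejects the $R$ smallest p-values, where $R$ is the largest $j$ with $P_{(j)}\le qj/m$, or zero if there is none. With $V$ false rejections, $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Put $L=\log(1/q)$ and

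$$\mathcal F_{k,d}(q)=\sup_{m,\,(\mu_i),\,(b_i)}\mathrm{FDR}(\mathrm{BH}_q).$$

Recent work treats $k=1$. Dobriban [2026] found a one-factor model with $\mathrm{FDR}>q$. Lei [2026a] proved that $\mathcal F_{1,1}(q)/q$ has order $\sqrt L$. The revision [Lei, 2026b] identifies the leading constant as $1/(2\sqrt\pi)$ and shows that $\mathcal F_{1,1}(q)>q$ at every level. Wei [2026, Theorem 4.1] obtained the same constant for each fixed $d$, with remainder $O(L^{1/4})$. For general $k$, Wei [2026, Theorem 3.5] bounds the inflation by $O(L)$ under arbitrary Gaussian dependence, using the FDR-linking theorem of Su [2018]. We know of no earlier lower bound for $k\ge2$.

Does the rate $\sqrt L$ come from Gaussian dependence itself, or from testing one parameter at a time? We show that it comes from the latter. For all fixed $k,d\ge1$, as $q\downarrow0$,

$$\frac{\mathcal F_{k,d}(q)}q=\Psi_k(L)+O(1),\qquad
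\Psi_k(L)=\begin{cases}\sqrt L/(2\sqrt\pi),&k=1,\\ c_2L^{1/4},&k=2,\\ c_k\log L,&k\ge3.\end{cases}\tag{2}$$

The constants are

$$c_2=\frac{2^{3/4}\beta}{\pi}\approx0.547,\qquad \beta=\max_{\tau\in\mathbb R}\int_0^\infty y^{-1/2}\phi(y-\tau)\,dy,$$

and, with $0^0=1$,

$$c_k=\frac{\Gamma(k/2)}{2\sqrt\pi\,\Gamma((k-1)/2)}\cdot\frac{(k-3)^{(k-3)/2}}{(k-2)^{(k-2)/2}},\qquad k\ge3.$$

Thus $c_3=1/4$, $c_4=1/(2\pi)$, and $c_k\to1/(2\sqrt{2\pi e})$. We also prove that $\mathcal F_{k,d}(q)>q$ for every $k$, $d$ and $q\in(0,1)$.

The three rates have a geometric explanation. Given that a null statistic exceeds a cutoff, the factor lies near a sphere whose radius $r$ grows with the cutoff. Inflation accumulates as this sphere expands into the set of factor values at which the BH cutoff is still higher. We show that this set is nearly convex, whatever the signals are. The largest rate at which the sphere can enter a convex set has order $1$ for $k=1$, $r^{-1/2}$ for $k=2$, and $r^{-1}$ for $k\ge3$. Integrating up to $r=\sqrt{2L}$ gives (2).

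Section 2 proves the lower bound and Section 3 the upper bound. Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and $d$.

## 2 Lower bound

### 2.1 Construction

We use a vector version of the construction of Lei [2026a,b], in which fully loaded signals steer the cutoff and the null loading tends to zero. It suffices to take $d=1$. Fix $q\in(0,1)$ and numbers

$$0<r_1<\dots<r_N=\bar r,\qquad -\infty=t_0<t_1\le\dots\le t_{N-1}<t_N=\infty.$$

For small $a>0$, put $\sigma=\sqrt{1-a^2}$ and

$$u_l=\frac{r_l}a,\qquad \pi_l=\frac{p(u_l)}q,\qquad \theta_l=u_l+t_l\quad(l<N),\qquad \theta_N=2u_N.$$

As $a\downarrow0$, every $\theta_l\to\infty$ and $\pi_0:=1-\sum_{l=1}^N\pi_l\to1$. Among the $m$ statistics, let $\lfloor\pi_lm\rfloor$ equal

$$Y_l=\theta_le_1-Z,\qquad 1\le l\le N,$$

where $e_1$ is the first coordinate vector. The others are nulls $X_i=aZ+\sigma\varepsilon_i$.

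### 2.2 Proof of the lower bound

We use the standard description of BH by its cutoff. Let $\mathcal N(u)=\#\{i:|T_i|\ge u\}$. If $R\ge1$, BH rejects the statistics with $|T_i|\ge U$, where

$$U=p^{-1}(qR/m)=\min\{u\ge0:q\,\mathcal N(u)\ge m\,p(u)\}.\tag{3}$$

If $R=0$, the set in (3) is empty. The first lemma collects what we need about chi tails.

**Lemma 1.** *The function $p$ is log-concave, and $p(u)\asymp u^{k-2}e^{-u^2/2}$ for $u\ge1$. Consequently,*

$$\frac{p(v)}{p(u)}\asymp e^{-(v^2-u^2)/2}\qquad(u,v\ge1,\ \tfrac12\le v/u\le2),\tag{4}$$

$$p^{-1}(q)=\sqrt{2L}+O(L^{-1/2}\log L).\tag{5}$$

*Moreover, $\mathbb P(|\lambda+W|\ge u)$ is a nondecreasing function of $|\lambda|$.*

*Proof.* The density of $|W|$ is proportional to $x^{k-1}e^{-x^2/2}$. It is log-concave, hence so is its survival function. L'Hôpital's rule gives the order of $p$, from which (4) and (5) follow. For the last claim, rotate $\lambda$ to $|\lambda|e_1$ and condition on $W_2,\dots,W_k$. This reduces the claim to $k=1$, where it follows by differentiation. □

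Let $S$ be uniform on the unit sphere of $\mathbb R^k$, and let $\chi_u$ have the law of $|W|$ conditioned on $|W|\ge u$. Take $S,\chi_u,W$ independent. Given $X=aZ+\sigma\varepsilon$, the factor has law $N(aX,\sigma^2I_k)$. Bayes' rule therefore shows that

$$z\mapsto\phi_k(z)\,\frac{\mathbb P(|az+\sigma\varepsilon|\ge u)}{p(u)}\quad\text{is the density of}\quad a\chi_uS+\sigma W.\tag{6}$$

This leads us to the density $f_r$ of the Gaussian shell $rS+W$, and to the rate at which the shell enters a half-space:

$$J(r,t)=\frac{\partial}{\partial r}\mathbb P(rS_1+W_1>t)=\mathbb E\{S_1\phi(t-rS_1)\}.$$

Define the nonincreasing functions

$$w_1(r)=\frac1{2\sqrt{2\pi}},\qquad w_2(r)=\frac{\beta}{\pi\sqrt{2r}},\qquad w_k(r)=\min\Big\{1,\frac{2c_k}r\Big\}\quad(k\ge3).$$

Direct integration gives

$$\int_0^{\sqrt{2L}+O(1)}w_k(r)\,dr=\Psi_k(L)+O(1).\tag{7}$$

**Lemma 2.** *For all $r>0$ and $t\in\mathbb R$, $J(r,t)\le w_k(r)$. There is a continuous nondecreasing function $t^*$ on $[0,\infty)$ such that*

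$$\int_0^\infty\{w_k(r)-J(r,t^*(r))\}\,dr<\infty.$$

*Proof.* Since $|J|\le1$ and $w_k$ is locally integrable, the second claim concerns only large $r$.

For $k=1$, $J(r,t)=\{\phi(t-r)-\phi(t+r)\}/2$, and we take $t^*(r)=r$. For $k\ge2$, the density of $S_1$ on $[-1,1]$ is

$$\nu_k(x)=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}(1-x^2)^{(k-3)/2}.$$

For $k=2$, the substitution $x=1-y/r$ gives

$$J(r,r-\tau)=\frac1{\pi\sqrt{2r}}\int_0^{2r}\frac{1-y/r}{\sqrt{1-y/(2r)}}\;y^{-1/2}\phi(y-\tau)\,dy.$$

The fraction in the integrand is at most one, which proves the upper bound. Take $t^*(r)=r-\tau_*$, where $\tau_*$ attains the maximum defining $\beta$. For $y\le r$ the fraction is at least $1-y/r$, and the range $y>r$ contributes an exponentially small amount. Hence $J(r,t^*(r))=w_2(r)-O(r^{-3/2})$.

For $k\ge3$, put $\zeta(x)=x\nu_k(x)\mathbf 1\{|x|\le1\}$. This bounded function has maximum $2c_k$ at $x_k=(k-2)^{-1/2}$ and is Lipschitz on $[0,x_k]$. A change of variable gives

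$$rJ(r,t)=\mathbb E\,\zeta\{(t+W_1)/r\}\le2c_k.$$

Take $t^*(r)=x_k(r-\sqrt r)_+$. If $r\ge4$ and $|W_1|\le x_k\sqrt r$, the argument of $\zeta$ lies in $[x_k(1-2r^{-1/2}),x_k]$. The complementary event has exponentially small probability. Thus $J(r,t^*(r))=2c_k/r-O(r^{-3/2})$. □

The next lemma passes from the finite models to their limit. It uses the empirical-process argument of Storey et al. [2004], as do Dobriban [2026] and Lei [2026a].

**Lemma 3.** *Let $D=\{z:q\max_{0\le r\le\bar r}f_r(z)<\phi_k(z)\}$. The models of Subsection 2.1 satisfy*

$$\liminf_{a\downarrow0}\,\liminf_{m\to\infty}\frac{\mathrm{FDR}(\mathrm{BH}_q)}q\ge\sum_{l=1}^N\int_{D\cap\{t_{l-1}<z_1<t_l\}}f_{r_l}(z)\,dz.$$

*Proof.* Condition on $Z=z$, where $z\in D$ and $t_{l-1}<z_1<t_l$. Put $\ell_a(u)=\mathbb P(|az+\sigma\varepsilon|\ge u)/p(u)$. Log-concavity gives $p(u+x)\le p(u)p(x)$, so $\mathbb E(\chi_u-u)\le\sqrt k$ for all $u\ge0$. It follows from (6) that

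$$\sup_{u\ge0}|\phi_k(z)\ell_a(u)-f_{au}(z)|\to0\qquad(a\downarrow0).\tag{8}$$

As $z\in D$, there is $\gamma>0$ such that $q\ell_a\le1-2\gamma$ on $[0,u_N]$ for all small $a$.

We also have $|Y_j|=\theta_j-z_1+o(1)$. Hence, for some $\epsilon>0$ and all small $a$,

$$|Y_l|\ge u_l,\qquad |Y_j|\le u_j-\epsilon\quad(j<l).$$

For fixed $a$, the Glivenko–Cantelli theorem shows that $q\mathcal N(u)/\{mp(u)\}$ converges almost surely, uniformly on $[0,u_l]$, to

$$\pi_0q\ell_a(u)+\sum_{j=1}^N\frac{p(u_j)}{p(u)}\mathbf 1\{|Y_j|\ge u\}.$$

At $u=u_l$ this exceeds one. If $u\le u_l-\epsilon$, each nonzero term of the sum has $u\le u_j-\epsilon$. Such a term is at most $p(u_j)/p(u_j-\epsilon)$, which tends to zero with $a$ by (4). For small $a$, the limit is therefore at most $1-\gamma$ on $[0,u_l-\epsilon]$.

By (3), $U\in[u_l-\epsilon,u_l]$ for all large $m$. Since $\mathrm{FDP}/q=V/\{mp(U)\}$, almost surely

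$$\liminf_{m\to\infty}\frac{\mathrm{FDP}}q\ge\pi_0\min_{u_l-\epsilon\le u\le u_l}\ell_a(u).$$

By (8), the right side tends to $f_{r_l}(z)/\phi_k(z)$. Apply Fatou's lemma, first in $m$ and then in $a$. □

**Theorem 1.** *Let $k,d\ge1$. Then $\mathcal F_{k,d}(q)>q$ for every $q\in(0,1)$, and for all sufficiently small $q$,*

$$\mathcal F_{k,d}(q)\ge q\{\Psi_k(L)-C\}.$$

*Proof.* Fix $0<\bar r\le\sqrt{2L}$ and a continuous nondecreasing function $t$ on $[0,\bar r]$. Use Lemma 3 with $r_l=l\bar r/N$, and with $t_l=t(r_l)$ for $0<l<N$. Without the restriction to $D$, its right side is

$$\sum_{l=1}^N\mathbb P(t_{l-1}<r_lS_1+W_1<t_l)=1+\sum_{l=1}^{N-1}\int_{r_l}^{r_{l+1}}J(r,t_l)\,dr.$$

As $N\to\infty$, this converges to $1+\int_0^{\bar r}J(r,t(r))\,dr$.

To bound the loss from $D^c$, put $\bar x=L/\bar r+\bar r/2$. We have $f_r(z)/\phi_k(z)\le e^{r|z|-r^2/2}$, and $L/r+r/2$ decreases on $(0,\sqrt{2L}]$. Hence $D\supset\{|z|<\bar x\}$. Also,

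$$\int_{|z|\ge\bar x}|\partial_rf_r(z)|\,dz\le\mathbb E\big[|W|\mathbf 1\{|W|\ge\bar x-r\}\big].$$

Using $\max_{r\le\bar r}f_r\le f_0+\int_0^{\bar r}|\partial_rf_r|\,dr$, we obtain

$$\frac{\mathcal F_{k,d}(q)}q\ge1+\int_0^{\bar r}J(r,t(r))\,dr-p(\bar x)-\mathbb E\big[|W|(|W|-\bar x+\bar r)_+\big].\tag{9}$$

Take $\bar r=\sqrt{2L}$ and $t=t^*$. Then $\bar x=\bar r$, so the two subtracted terms total at most $1+k$. Lemma 2 and (7) give the bound for small $q$.

For any fixed $q$, take instead $t\equiv1$ and let $\bar r\downarrow0$. Since $J(r,1)=r\phi(1)/k+O(r^2)$, the integral in (9) is asymptotic to $\bar r^2\phi(1)/(2k)$. The subtracted terms are $o(\bar r^2)$, because $\bar x\ge L/\bar r$. Hence $\mathcal F_{k,d}(q)>q$. □

**Remark 1 (Nonsingular models).** As in Lei [2026a, Remark 1], the singular covariance is inessential. Multiply the loadings of a fixed finite model by $1-\epsilon$ and adjust each $\sigma_i$ accordingly. The covariance becomes positive definite. Almost surely no original p-value equals a BH critical value, so the rejection set is unchanged for small $\epsilon$. The FDR therefore converges as $\epsilon\downarrow0$.

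**Remark 2 (The role of rotation invariance).** Suppose each $H_i$ is tested with $\|T_i\|_\infty$ in place of $|T_i|$. Given $\|X_i\|_\infty\ge u$, we have $X_i=uS+O_P(1)$ uniformly in $u$, where $S$ is now uniform on $\{\pm e_1,\dots,\pm e_k\}$. The proofs of Lemma 3 and (9) carry over with this $S$, and $J(r,r)=\{\phi(0)-\phi(2r)\}/(2k)$. The worst-case inflation is then at least $\sqrt L/(2k\sqrt\pi)-C$ for every $k$. Thus the smaller rates in (2) depend on the shape of the acceptance region as well as its dimension.

## 3 Upper bound for common-factor models

**Theorem 2.** *For all $k,d\ge1$ there are constants $C$ and $q_0>0$ with the following property. If $q<q_0$, every model (1) with $m_0$ true nulls satisfies*

$$\mathrm{FDR}(\mathrm{BH}_q)\le q\Big[1+\frac{m_0}m\{\Psi_k(L)+C\}\Big].$$

Together, Theorems 1 and 2 give (2).

**Remark 3 (Maximizing over the cutoff is not enough).** Lei [2026a, Theorem 2] maximizes the density (6) over the cutoff separately at each factor value. As $a\downarrow0$, the resulting bound is at least of the order of $\int_{|z|\le p^{-1}(q)}\sup_rf_r(z)\,dz$. The density $f_r$ gives mass at least $3/4$ to the shell $\big||z|-r\big|<2\sqrt k$, and the domain contains of order $\sqrt L$ disjoint such shells. That method therefore cannot improve on $\sqrt L$ for any $k$. We must use the relation between cutoffs at different factor values.

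### 3.1 Half-spaces are extremal

By the theorem of Anderson [1955], the probability that $rS+W$ lies in a symmetric convex set is nonincreasing in $r$. The next lemma gives the largest rate of increase when symmetry is dropped.

**Lemma 4.** *For every convex $K\subset\mathbb R^k$ and $r>0$,*

$$\int_K\partial_rf_r(z)\,dz\le\sup_tJ(r,t)\le w_k(r).$$

*Proof.* We may assume that $K$ is closed and nonempty. Put $G(x)=\int_{|z|>x}\partial_rf_r(z)\,dz$. Then $G(0)=G(\infty)=0$, and $G\ge0$ by Lemma 1.

The ray from the origin in direction $s$ meets $K$ in an interval of distances with endpoints $x_-(s)\le x_+(s)$. Set both to $\infty$ if the ray misses $K$. Since $f_r$ is radial,

$$\int_K\partial_rf_r=\mathbb E\{G(x_-(S))-G(x_+(S))\}\le\mathbb E\,G(x_-(S)).$$

If $0\in K$, the right side is zero. Otherwise, rotate so that the point of $K$ nearest the origin is $te_1$ with $t>0$. Then $K\subset\{z_1\ge t\}$. The same polar formula for this half-space gives $J(r,t)=\mathbb E[G(t/S_1);S_1>0]$. It therefore suffices to show

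$$\mathbb E\,G(x_-(S))\le\mathbb E[G(t/S_1);S_1>0].\tag{10}$$

For $k=1$ this is an equality.

For $k\ge2$, write $S=e_1\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $e_1$. The angle $\theta$ is independent of $v$ and has density proportional to $\sin^{k-2}\theta$ on $[0,\pi]$. Fix $v$. When the ray at angle $\theta$ meets $K$, define $\psi(\theta)$ by $x_-=t/\cos\psi(\theta)$. Since $K\subset\{z_1\ge t\}$, we have $\theta\le\psi(\theta)<\pi/2$.

Suppose that the ray at angle $\theta'$ meets $K$, put $\psi'=\psi(\theta')$, and let $0\le\theta<\theta'$. The segment from $te_1$ to the entry point of that ray lies in $K$. Comparing areas of triangles shows that the segment crosses the ray at angle $\theta$ at the distance $x$ given by

$$\frac{t\sin\theta'}x=\sin(\theta'-\theta)+\sin\theta\cos\psi'.$$

The entry distance at angle $\theta$ is at most $x$. Therefore

$$\sin\theta'\cos\psi(\theta)\ge\sin(\theta'-\theta)\cos(\psi'-\theta')+\sin\theta\cos\psi'=\sin\theta'\cos(\psi'-\theta'+\theta).$$

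Both $\psi(\theta)$ and $\psi'-\theta'+\theta$ lie in $[0,\pi/2)$, so $\psi(\theta')-\psi(\theta)\ge\theta'-\theta$.

Thus $\psi$ expands distances, and the image of Lebesgue measure under $\psi$ is dominated by Lebesgue measure. Together with $\sin\theta\le\sin\psi(\theta)$, this gives

$$\int G\Big(\frac t{\cos\psi(\theta)}\Big)\sin^{k-2}\theta\,d\theta\le\int_0^{\pi/2}G\Big(\frac t{\cos\psi}\Big)\sin^{k-2}\psi\,d\psi,$$

where the left integral is over the domain of $\psi$. Averaging over $v$ proves (10). □

### 3.2 The cutoff is nearly quasi-concave

Put $\rho=p^{-1}(q)$ and $n=kd$. Identify $k\times d$ matrices with $\mathbb R^n$, with the matrix units $v_1,\dots,v_n$ as basis. For convex $K\subset\mathbb R^n$, let

$$K^{-\delta}=\{z:z\pm\delta v_l\in K\text{ for all }l\}\subset K.$$

Fix a true null $i$. Let $R_i\ge1$ be the number of rejections when $P_i$ is replaced by zero, and put $U_i=p^{-1}(qR_i/m)\ge\rho$. Then (3) holds for $U_i$ with the count $\mathcal N_i(u)=1+\#\{j\ne i:|T_j|\ge u\}$. Define

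$$Q_j(z,u)=\mathbb P(|\mu_j+zb_j+\sigma_j\varepsilon_j|\ge u),\qquad M(z,u)=\frac q{mp(u)}\Big\{1+\sum_{j\ne i}Q_j(z,u)\Big\}.$$

The function $M(z,\cdot)$ may stay near one over a long range, so the cutoff can be very sensitive to $z$ and to the residuals. The next lemma controls this: a near crossing at $z$ forces a clear crossing, at almost the same cutoff, somewhere in any set that surrounds $z$.

**Lemma 5.** *There is $C_0=C_0(k,d)\ge10$ such that the following holds for all $q$ below a level depending only on $k,d$. Let $1\le h\le\rho^2/C_0$ and put*

$$\delta=C_0h/\rho,\qquad\eta=C_0h/\rho^2.\tag{11}$$

*Suppose that $u\ge\rho$, $M(z,u)\ge e^{-h}$, and $z\in(\operatorname{conv}E)^{-\delta}$ for a set $E\subset\mathbb R^n$. Then $M(x,u')\ge e^h$ for some $x\in E$ and $u'\in[u,(1+\eta)u]$.*

*Proof.* By Carathéodory's theorem, we may assume that $E$ has at most $2n(n+1)$ points. For a fixed value of $\varepsilon_j$, write $Y=\mu_j+zb_j+\sigma_j\varepsilon_j=|Y|e$ with $|e|=1$. Since $\sum_l\langle e,v_lb_j\rangle^2=|b_j|^2$, convexity of the norm gives

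$$\max_{x\in E}|\mu_j+xb_j+\sigma_j\varepsilon_j|\ge\max_{l,\pm}|Y\pm\delta v_lb_j|\ge|Y|+\delta|b_j|/\sqrt n.$$

Hence, for every $v\ge0$,

$$\sum_{x\in E}Q_j\big(x,\,v+\delta|b_j|/\sqrt n\big)\ge Q_j(z,v).\tag{12}$$

Split $M(z,u)$ into two parts. The first contains the constant term and the indices with $|b_j|\ge\rho/(4u)$. The second contains the remaining indices. One of the parts is at least $e^{-h}/2$. In what follows, $c$ and $C$ do not depend on $C_0$.

*Large loadings.* Suppose that the first part is at least $e^{-h}/2$. Put $\Delta=C_0h/(4u\sqrt n)\le\eta u$. For each index in this part, $\Delta\le\delta|b_j|/\sqrt n$. Thus (12) and (4) give

$$\sum_{x\in E}M(x,u+\Delta)\ge\frac{e^{-h}}2\,\frac{p(u)}{p(u+\Delta)}\ge c\exp\Big\{\frac{C_0h}{4\sqrt n}-h\Big\}.\tag{13}$$

*Small loadings.* Suppose that the second part is at least $e^{-h}/2$. Put

$$\kappa=\rho^2/u^2\le1,\qquad y=(1-\kappa/4)u,\qquad\Delta=\eta u\le u.$$

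For an index in this part, $|b_j|^2<\kappa/16$, so $\sigma_j^{-2}\le1+\kappa/15$.

The map $\omega\mapsto\omega+\Delta\omega/|\omega|$ sends $\{|\omega|\ge u\}$ bijectively onto $\{|\omega|\ge u+\Delta\}$. It has Jacobian at least one and moves every point by $\Delta$. Consider the $N(\mu_j+zb_j,\sigma_j^2I_k)$ density. At points within $\sigma_jy$ of its mean, this move lowers the log density by at most $\sigma_j^{-2}(\Delta y+\Delta^2/2)$. The other points have probability $p(y)$. Therefore

$$Q_j(z,u+\Delta)\ge\{Q_j(z,u)-p(y)\}\exp\{-(1+\kappa/15)(\Delta y+\Delta^2/2)\}.\tag{14}$$

Since $u^2-y^2\le\rho^2/2$ and $q=p(\rho)$, Lemma 1 gives, for small $q$,

$$q\,p(y)/p(u)\le Cp(\rho)e^{\rho^2/4}\le e^{-\rho^2/5}\le e^{-h}/4.$$

Moreover,

$$u\Delta+\frac{\Delta^2}2-\Big(1+\frac\kappa{15}\Big)\Big(\Delta y+\frac{\Delta^2}2\Big)\ge\kappa u\Delta\Big(\frac14-\frac1{15}-\frac1{30}\Big)=\frac{3C_0h}{20}.$$

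Sum (14) over the second part and apply (4). With (12), this yields

$$\sum_{x\in E}M(x,u+\Delta)\ge M(z,u+\Delta)\ge c\exp\Big\{\frac{3C_0h}{20}-h\Big\}.\tag{15}$$

For large $C_0$, the right sides of (13) and (15) both exceed $2n(n+1)e^h$ for all $h\ge1$. □

We now transfer this to the random cutoff. Put $\Pi_u(z)=\mathbb P(U_i>u\mid Z=z)$.

**Lemma 6.** *Let $q$ be as in Lemma 5, let $0<\gamma<1$, and put $h=h(\gamma)=\log\{8/\min(\gamma,1-\gamma)\}$. If $h\le\rho^2/C_0$, there are convex sets $K_u$, decreasing in $u\ge\rho$, such that, with $\delta,\eta$ as in (11),*

$$K_{(1+\eta)u}^{-\delta}\subset\{z:\Pi_u(z)>\gamma\}\subset K_u.$$

*Proof.* Let $E_u=\{z:M(z,v)<e^h\text{ for all }v\in[\rho,u]\}$ and $K_u=\operatorname{conv}E_u$. Given $Z=z$, the count $\mathcal N_i(v)$ is a sum of independent Bernoulli variables, one of which equals one. Its mean is $\lambda_v=mp(v)M(z,v)/q$. Note that $h>2$.

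Suppose that $z\notin E_u$, and choose $v\in[\rho,u]$ with $M(z,v)\ge e^h$. By (3), $U_i>u$ implies $1\le\mathcal N_i(v)<e^{-h}\lambda_v$. This is impossible unless $\lambda_v>e^h$. In that case Chebyshev's inequality bounds its probability by $4/\lambda_v$. Hence $\Pi_u(z)\le4e^{-h}<\gamma$, which proves the second inclusion.

Suppose that $z\in K_{(1+\eta)u}^{-\delta}$. Then $M(z,v)<e^{-h}$ for all $v\in[\rho,u]$, since otherwise Lemma 5 would contradict the definition of $E_{(1+\eta)u}$. If $U_i\le u$, then $\mathcal N_i(v)\ge j$ for some integer $j\ge1$ with $v=p^{-1}(qj/m)\in[\rho,u]$. For this $v$ we have $\lambda_v\le je^{-h}$. A union bound over subsets of size $j$ gives

$$1-\Pi_u(z)\le\sum_{j\ge1}\frac{(je^{-h})^j}{j!}\le\sum_{j\ge1}e^{(1-h)j}\le5e^{-h}<1-\gamma.$$

This proves the first inclusion. □

### 3.3 Proof of the upper bound

We begin with the leave-one-out reduction and truncation used by Lei [2026a, Theorem 2]; see also Benjamini and Yekutieli [2001]. Let $B=\{z\in\mathbb R^n:|z|\le\bar\rho\}$, where $\mathbb P(Z\notin B)=q$. By (5) in dimensions $k$ and $n$,

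$$0\le\bar\rho-\rho\le C(\log\rho)/\rho.\tag{16}$$

BH rejects $H_i$ exactly when $|T_i|\ge U_i$, and then $R=R_i=mp(U_i)/q$. Given $Z$, the variables $T_i$ and $U_i$ are independent. Bounding the FDP by one when $Z\notin B$ gives

$$\mathrm{FDR}\le q+\frac qm\sum_{i:\mu_i=0}I_i,\qquad I_i=\mathbb E\Big[\mathbf 1_B(Z)\frac{Q_i(Z,U_i)}{p(U_i)}\Big].\tag{17}$$

Fix a null $i$, and put $a=|b_i|$ and $\sigma=\sigma_i$. If $a=0$ then $I_i\le1$, so assume $a>0$. Rotate the factors so that $b_i=(a,0,\dots,0)^\top$; this preserves $B$. Write $z=(x,z')$, where $x\in\mathbb R^k$ is the first column. Let $Z'$ be a standard Gaussian vector in $\mathbb R^{n-k}$, independent of $\chi_u,S,W$.

For $0<s\le1$, let $g_u^s$ be the density of $(a\chi_uS+sW,Z')$, and put

$$I(s)=\int_B\mathbb E\{g^s_{U_i}(z)\mid Z=z\}\,dz.$$

By (6), $I_i=I(\sigma)$ if $\sigma>0$. We allow other values of $s$ in order to treat small $\sigma$.

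**Lemma 7.** *Put $r_0=a\rho/s$ and $r_1=\bar\rho/s$. For all small $q$,*

$$I(s)\le\frac32+\int_{r_0}^{r_1}w_k(r)\,dr+C\,\frac{1+r_1-r_0}{s\rho}.\tag{18}$$

*Proof.* Let $F_r$ be the density of $(s(rS+W),Z')$, and let dots denote derivatives in $r$. Conditioning on $S$ and differentiating the Gaussian density gives

$$\|\dot F_r\|_1\le1,\qquad\|\ddot F_r\|_1\le2,\qquad\|\partial_{v_l}\dot F_r\|_1\le2/s.\tag{19}$$

We remove the overshoot of $\chi_u$ by a quantile coupling, as in the proof of Theorem 3.3 of Wei [2026]. If $\xi$ is uniform on $(0,1)$, then $x_\xi(u)=p^{-1}(\xi p(u))$ has the law of $\chi_u$. Thus $g_u^s$ is the average over $\xi$ of $F_{r(u)}$, where $r(u)=ax_\xi(u)/s$. It suffices to prove (18) with $F_{r(u)}$ in place of $g_u^s$, for each fixed $\xi$.

We have $x_\xi(u)\ge u$. The hazard $-p'/p$ is nondecreasing, so $0<x_\xi'\le1$ on $[\rho,\infty)$. Hence $r(\cdot)$ maps $[\rho,\infty)$ onto $[r_*,\infty)$ for some $r_*\ge r_0$, and its inverse satisfies

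$$u((1+\eta)r)\ge(1+\eta)u(r)\qquad(\eta>0).\tag{20}$$

Writing $F_{r(U_i)}=F_{r_*}+\int_{r_*}^{r(U_i)}\dot F_r\,dr$ gives

$$\int_B\mathbb E\{F_{r(U_i)}(z)\mid Z=z\}\,dz\le1+\int_{r_*}^\infty\!\int_B\Pi_{u(r)}(z)\dot F_r(z)\,dz\,dr.$$

If $(s(rS+W),Z')\in B$, then $\langle S,W\rangle\le r_1-r$. The range $r>r_1$ therefore contributes at most

$$\int_{r_1}^\infty\mathbb E\big[|W_1|\mathbf 1\{W_1\le r_1-r\}\big]\,dr=\frac12.$$

We may now assume $r_*<r_1$. Write $\Pi_{u(r)}=\int_0^1\mathbf 1_{A_r}\,d\gamma$, where $A_r=\{\Pi_{u(r)}>\gamma\}$. Since $\int_0^1h(\gamma)\,d\gamma<\infty$, it is enough to prove, for each $\gamma$ and $h=h(\gamma)$, that

$$\int_{r_*}^{r_1}\!\int_{B\cap A_r}\dot F_r\,dz\,dr\le\int_{r_0}^{r_1}w_k(r)\,dr+Ch\,\frac{1+r_1-r_0}{s\rho}.\tag{21}$$

If $h>\rho^2/C_0$, then $h/(s\rho)\ge1/C_0$, and (21) follows from $\|\dot F_r\|_1\le1$.

Otherwise put $\widetilde K_r=K_{u(r)}$. Lemma 6 and (20) give $\widetilde K_{(1+\eta)r}^{-\delta}\subset A_r\subset\widetilde K_r$. Hence

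$$\int_{B\cap A_r}\dot F_r\le\int_{B\cap\widetilde K_r}\dot F_r+\int_{\widetilde K_r\setminus\widetilde K_{(1+\eta)r}}|\dot F_r|+\int_{\widetilde K_{(1+\eta)r}\setminus\widetilde K_{(1+\eta)r}^{-\delta}}|\dot F_r|.$$

The first term is at most $w_k(r)$. Indeed, each section of $B\cap\widetilde K_r$ at fixed $z'$ is convex, and Lemma 4 applies to it after scaling by $1/s$.

For the second term, fix $z$. Because the sets decrease, the values $r\in[r_*,r_1]$ with $z\in\widetilde K_r\setminus\widetilde K_{(1+\eta)r}$ form a set of diameter at most $\eta r_1$. By (19), the integral of the second term over $r$ is at most

$$\eta r_1\int\sup_{r_0\le r\le r_1}|\dot F_r(z)|\,dz\le\eta r_1\{1+2(r_1-r_0)\}.$$

For the third term, let $K$ be any convex set. Then $K\setminus K^{-\delta}$ is covered by the $2n$ sets $\{z\in K:z\pm\delta v_l\notin K\}$. Each of them meets every line parallel to $v_l$ in length at most $\delta$. On such a line, the supremum of $|\dot F_r|$ is at most the integral of $|\partial_{v_l}\dot F_r|$. By (19), the third term is at most $4n\delta/s$.

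Finally, (11) and (16) show that $\eta r_1$ and $\delta/s$ are both at most $Ch/(s\rho)$. This proves (21). □

*Proof of Theorem 2.* By (17), it suffices to show $I_i\le\Psi_k(L)+C$. Put $\Lambda=\sqrt{\log\rho}$. Since $1-a\le\sigma^2$, (16) gives

$$r_1-r_0\le\frac{\sigma^2\rho+C\Lambda^2/\rho}s.\tag{22}$$

*Case 1: $\sigma\ge\Lambda/\rho$.* Take $s=\sigma$. Then $r_1-r_0\le\sigma\rho+C\Lambda^2/(\sigma\rho)$, so the last term of (18) is bounded by a constant. This bound on $r_1-r_0$ is a convex function of $\sigma\rho\in[\Lambda,\rho]$. For small $q$ it is at most $\rho+1$ at both endpoints, hence throughout. Since $w_k$ is nonincreasing, (5) and (7) give

$$I_i=I(\sigma)\le C+\int_0^{\rho+1}w_k(r)\,dr\le\Psi_k(L)+C.$$

*Case 2: $0\le\sigma<\Lambda/\rho$.* Put $s_0=\Lambda/\rho$ and $s=\sqrt{\sigma^2+s_0^2}$. Let $g_u(z)=\phi_n(z)Q_i(z,u)/p(u)$. By (6),

$$g_u^s(x,z')=\mathbb E\,g_u(x+s_0W,z').$$

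Take $(x,z')\in B$ and write $x=|x|e$ with $|e|=1$. The event $\{0\le\langle e,W\rangle\le1/\Lambda,\ |W|\le2\}$ has probability at least $c/\Lambda$. On this event,

$$0\le|x+s_0W|^2-|x|^2\le2\bar\rho/\rho+4s_0^2\le C.$$

The move from $x$ to $x+s_0W$ therefore lowers $\phi_n$ by at most a constant factor. By Lemma 1, it does not lower $Q_i$. Thus $g_u\le C\Lambda g_u^s$ on $B$ for every $u$, and $I_i\le C\Lambda I(s)$.

For small $q$ we have $s\le1$, $s\rho\ge\Lambda$ and $r_0\ge\rho$. Also $r_1-r_0\le C\Lambda$ by (22). Lemma 7 yields

$$I_i\le C\Lambda\{1+\Lambda w_k(\rho)\}.$$

This is $O(\log L)$ for $k=1$ and $O(\sqrt{\log L})$ for $k\ge2$. In either case it is $o(\Psi_k(L))$, which completes the proof. □

## 4 Discussion

Formula (2) determines how far the nominal level must be lowered in model (1). To guarantee $\mathrm{FDR}\le\alpha$ for small $\alpha$, the level $\alpha$ must be divided by $\Psi_k(\log(1/\alpha))+O(1)$, and such a correction suffices. With three or more degrees of freedom, the divisor has order $\log\log(1/\alpha)$ and depends on neither the loadings nor $m$. For comparison, the correction of Benjamini and Yekutieli [2001] grows like $\log m$. Conditional calibration [Fithian and Lei, 2022] gives finite-sample control but uses a known dependence structure.

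The result has two limits. First, the constant in Theorem 2 is not explicit, and at conventional levels it may well exceed $\Psi_k(L)$. The theorem identifies the growth rate and its leading constant, and does not supply a numerical correction at $q=0.05$. Second, $k$ and $d$ are fixed. For covariance $\Sigma\otimes I_k$ with an unrestricted correlation matrix $\Sigma$, Theorem 1 remains a lower bound and Wei's $O(q\log(1/q))$ remains an upper bound. We do not determine the rate in that class.

## Acknowledgments and disclosure

This paper was written by Claude, an AI system. The decimal value of $c_2$ is a numerical approximation and is not used in any proof.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6(2):170–176, 1955.

Yoav Benjamini and Yosef Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society: Series B*, 57(1):289–300, 1995.

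Yoav Benjamini and Daniel Yekutieli. The control of the false discovery rate in multiple testing under dependency. *The Annals of Statistics*, 29(4):1165–1188, 2001.

Edgar Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests, 2026. arXiv:2607.12208.

William Fithian and Lihua Lei. Conditional calibration for false discovery rate control under dependence. *The Annals of Statistics*, 50(6):3091–3118, 2022.

Lihua Lei. No universal multiplicative FDR bound for the Benjamini–Hochberg procedure with correlated two-sided Gaussian tests, 2026a. Preprint dated July 16, 2026.

Lihua Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR?, 2026b. arXiv:2607.14812, version dated October 12, 2026.

John D. Storey, Jonathan E. Taylor, and David Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *Journal of the Royal Statistical Society: Series B*, 66(1):187–205, 2004.

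Weijie J. Su. The FDR-linking theorem, 2018. arXiv:1812.08965.

Zijian Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence, 2026. arXiv:2611.40273.
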